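\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lines}{\mathcal{L}}

\title{The price of anarchy in congested transit networks with first-come-first-served boarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When buses fill up, the cost of selfish behaviour depends on who boards first. We study the common-lines problem on general networks with any number of origins and destinations. Travel times are constant, each line offers a fixed number of places at each stop, and each stop is a stationary queue with Poisson arrivals of passengers and buses. Under first-come-first-served boarding, we prove that a Wardrop equilibrium exists exactly when the demand fits strictly within the capacity. We then compare its cost with that of any assignment that fills at most a fraction $\rho<1$ of each line and uses at most $\ell$ buses per trip. For $\rho$ bounded away from one, the worst ratio is of order $1+\ln\ell/\ln(1/\rho)$, with matching upper and lower bounds. It does not depend on the number of lines or destinations, the frequencies or the vehicle sizes. If passengers board in random order instead, the ratio is unbounded for every $\rho$, already at a single stop.
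\end{abstract}

\section{Introduction}

A public transport operator sets routes and frequencies, but cannot tell passengers which bus to take. It is therefore important to know how much is lost when passengers decide for themselves, and which features of the system keep that loss under control. For road traffic there is a general answer. Selfish drivers incur no more cost than an optimal routing of twice the demand (\cite{RT}), and the worst ratio between the equilibrium cost and the optimal cost, called the price of anarchy, does not depend on the shape of the network (\cite{Rough,CSS}).

Transit passengers have an option that drivers lack, since they can wait for several lines at once. This is the \textit{common-lines} problem of \cite{CR}, which \cite{SF} carried over to networks by means of \textit{strategies}. Vehicle capacities were incorporated in \cite{CC,CCF} through effective frequencies, which summarise a bulk queue at each stop, and other stop models are surveyed in \cite{BGN}. The efficiency of the resulting equilibrium was taken up by Orlando, Degano and Lotito \cite{ODL}. They characterise the social optimum between two nodes, compute the price of anarchy in two examples with two lines, and propose general networks with line interchanges as the next step. For timetabled networks with hard capacities, \cite{HJMS} shows that even the best equilibrium can be arbitrarily inefficient. We know of no published bound for general networks with common lines and limited vehicle capacity.

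The obstacle is that a passenger who waits for many lines competes for all of them, but pays for only one wait. The harm this causes turns out to depend on the boarding rule, which effective frequencies leave unspecified. Two rules are usual in the literature: \textit{mingling}, where places are allotted at random (\cite{KBS}), and \textit{first-come-first-served} (FCFS) boarding (\cite{TGBK}). In order to tell them apart, we work with the bulk queue itself. For buses with a single place, the FCFS queue has a known stability region and a product-form stationary law (\cite{Gardner,AKRW}). We allow arbitrary vehicle sizes and use no formula for the stationary law.

Our objective is to determine the worst-case inefficiency of general networks under FCFS boarding. We assume constant travel times, a fixed number of places for each line at each stop, and Poisson arrivals of buses and passengers at each stop. Suppose that a planner can serve the demand while filling at most a fraction $\rho<1$ of every line, with at most $\ell$ boardings per trip on average for each origin and destination. We prove that an equilibrium exists, and that every equilibrium costs at most
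\begin{equation}\label{eq:Gamma}
\Gamma(\rho,\ell)=\inf_{\rho<\sigma<1}\ \frac{\ln\big(\ell/(\sigma-\rho)\big)}{\sigma-1-\ln\sigma}
\end{equation}
times as much as the plan. For $\rho$ bounded away from one, this is of order $1+\ln\ell/\ln(1/\rho)$, and we construct networks that attain this order. We also obtain a transit counterpart of the theorem of \cite{RT}, with no hypothesis on the load. If no route uses more than $\ell$ buses, the factor two becomes a factor of exact order $\ln\ell/\ln\ln\ell$, and six is enough for $\ell\le4$. Under mingling there is no bound in terms of $\rho$ and $\ell$.

The argument rests on the old idea that waiting in a queue acts as a price (\cite{Barzel}). We attach a delay to each line and show that, under FCFS, a waiting passenger is counted only once in these delays, however many lines he or she accepts. As in \cite{RT,CSS}, we then test the equilibrium against the planner's flow. A deviating passenger cannot reproduce the planner's boarding probabilities, so we average over a family of deviations, and this is the source of the logarithm.

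Section \ref{sec:model} describes the model. Section \ref{sec:existence} introduces the line delays and settles existence. The upper bounds are proved in Section \ref{sec:poa}. Section \ref{sec:examples} contains two examples, one for mingling and one that matches the upper bounds. The stability and continuity of the queue at a stop are treated in an appendix.

\section{The common-lines problem on a network}\label{sec:model}

A transit network is a finite directed graph, possibly with parallel arcs. Arc $a$ goes from node $a^-$ to node $a^+$ in a constant time $t_a\ge0$. Each node is a \textit{stop} or a \textit{junction}. The arcs that leave a stop $i$ form a set $A_i$ and are called \textit{lines}, and $\Lines$ denotes the set of all lines. Buses of line $a$ arrive as a Poisson process of rate $\mu_a>0$, each with $K_a\in\{1,2,\dots\}\cup\{\infty\}$ places. The saturation flow of the line is $\bar v_a=\mu_aK_a$. The arcs that leave a junction are \textit{free arcs}. They involve no waiting and no capacity limit, and represent walking, alighting or staying on board. Every directed cycle of free arcs is assumed to take positive time.

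A \textit{strategy} at stop $i$ is a nonempty set $s\subseteq A_i$ of lines that a passenger accepts. Passengers with strategy $s$ arrive as a Poisson process of rate $h_s$, and all the arrival processes at the stop are independent. Under FCFS boarding, a bus of line $a$ takes the $K_a$ passengers who have waited longest among those who accept $a$, or all of them if there are fewer. Under mingling it takes a uniformly random selection of the same size. Boarding is FCFS unless we say otherwise.

The ordered list of the strategies of the waiting passengers is a Markov chain. We call the stop \textit{stable} if this chain has a stationary law with a finite mean length $Q_i$. The empty state can be reached from every state, so this law is unique and gives the empty state positive probability. Consider a passenger who joins the stationary queue with an arbitrary strategy $s$. We write $W_s$ for the expected wait and $\pi_a^s$ for the probability of boarding line $a$. Both depend on all the strategy flows at the stop, and Little's law gives
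\begin{equation}\label{eq:little}
Q_i=\sum_{s\subseteq A_i}h_sW_s .
\end{equation}
When everybody at the stop uses the same strategy $s$, one recovers the effective-frequency formulas $W_s=1/\sum_{a\in s}f_a$ and $\pi_a^s=f_aW_s$ of \cite{CC} and \cite[Section 5.1]{ODL}. When several strategies coexist those formulas are approximations, and we do not use them. At a junction, a strategy is a single arc $s=\{a\}$, with $W_s=0$ and $\pi_a^s=1$.

There are finitely many origin--destination pairs $k$, with origin $o_k$, destination $d_k\neq o_k$ and demand $x_k>0$, and $d_k$ can be reached from $o_k$. An arc $a$ is \textit{usable} by pair $k$ if $a^-\ne d_k$ and $d_k$ can be reached from $a^+$. Strategies and flows of pair $k$ contain only usable arcs, and $\mathcal S_i^k$ is the set of its strategies at node $i$. An \textit{assignment} is a vector $h=(h_s^k)\ge0$. It determines
\[
h_s=\sum_kh_s^k,\qquad v_a^k=\sum_{s\ni a}h_s^k\pi_a^s,\qquad v_a=\sum_kv_a^k .
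\]
The assignment is \textit{feasible} if every stop is stable and
\begin{equation}\label{eq:conservation}
\sum_{s\in\mathcal S_i^k}h_s^k=x_k\one\{i=o_k\}+\sum_{a:\,a^+=i}v_a^k\qquad\text{for all $k$ and all $i\ne d_k$.}
\end{equation}
Its social cost is the total time spent by the passengers per unit of time,
\[
SC(h)=\sum_at_av_a+\sum_{i\text{ stop}}Q_i .
\]

\begin{definition}
A \emph{social optimum} is a feasible assignment of least social cost. We denote the infimum of $SC$ by $OSC$, with $OSC=\infty$ if no assignment is feasible.
\end{definition}

Given the values $W_s$ and $\pi_a^s$, the least expected times $\tau_i^k$ to reach $d_k$ satisfy
\begin{equation}\label{eq:bellman}
\tau^k_{d_k}=0,\qquad \tau_i^k=\min_{s\in\mathcal S_i^k}\Big\{W_s+\sum_{a\in s}\pi_a^s\big(t_a+\tau_{a^+}^k\big)\Big\},
\end{equation}
on the nodes from which $d_k$ can be reached. This is a finite stochastic shortest path problem. Some stationary policy reaches $d_k$ almost surely, and any stationary policy that does not has infinite expected cost from some node. Under these two conditions, \cite{BT} shows that \eqref{eq:bellman} has a unique solution, and that every policy attaining the minima reaches $d_k$ almost surely. We define equilibrium as in \cite{CC}.

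\begin{definition}
A feasible assignment is a \emph{Wardrop equilibrium} if every strategy with $h_s^k>0$ attains the minimum in \eqref{eq:bellman}.
\end{definition}

Let $WSC$ be the social cost of an equilibrium. Multiplying \eqref{eq:bellman} by $h_s^k$, summing and using \eqref{eq:little} and \eqref{eq:conservation}, we obtain
\begin{equation}\label{eq:wsc}
WSC=\sum_kx_k\tau_{o_k}^k .
\end{equation}

Two features of the model should be kept in mind. First, $K_a$ is fixed. A bus that collects passengers at several stops is covered if it keeps a quota of places for each of them, and Remark \ref{rem:hypotheses} explains why some restriction of this kind is needed. Second, as in \cite{CC}, the stops interact only through mean flows. Thus transferring passengers are treated as a Poisson stream. When no route has a transfer, this involves no approximation.

\section{Line delays and existence of equilibrium}\label{sec:existence}

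We begin with the property of FCFS boarding on which our upper bounds depend. It holds for an arbitrary queue, stationary or not. We use the convention $\infty\cdot0=0$.

\begin{lemma}\label{lem:delay}
Suppose that at time $0$ stop $i$ holds a random queue of finite mean length $Q$, independent of the later buses. Let $W_s$ and $\pi_a^s$ refer to a passenger who joins it at time $0$. Then there are delays $p_a\ge0$, with $p_a=0$ if $K_a=\infty$, such that
\begin{equation}\label{eq:budget}
\sum_{a\in A_i}\bar v_ap_a\le Q
\end{equation}
and, for every strategy $s$ and every $a\in s$,
\begin{equation}\label{eq:boarding}
\mu_a(W_s-p_a)\le\pi_a^s\le\mu_aW_s .
\end{equation}
\end{lemma}

\begin{proof}
Let $n_a(t)$ be the number of passengers of the initial queue who accept $a$ and are still waiting just before time $t$. Later arrivals do not affect it. Define
\[
p_a=\E\int_0^\infty\one\{n_a(t)\ge K_a\}\,dt .
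\]
We use the compensation formula for Poisson processes: if $H\ge0$ is adapted and left-continuous, the expected sum of $H$ over the arrival times of line $a$ equals $\mu_a\E\int_0^\infty H(t)\,dt$.

A bus of line $a$ that arrives when $n_a(t)\ge K_a$ removes $K_a$ members of the initial queue. The expected number of such buses is $\mu_ap_a$. Nobody is removed twice, and \eqref{eq:budget} follows.

Let $\omega$ be the wait of the new passenger, so that $W_s=\E\omega$. This passenger boards a bus of line $a\in s$ arriving at time $t$ exactly when $t\le\omega$ and $n_a(t)<K_a$. Therefore
\[
\pi_a^s=\mu_a\E\int_0^\omega\one\{n_a(t)<K_a\}\,dt ,
\]
which gives $\pi_a^s\le\mu_aW_s\le\pi_a^s+\mu_ap_a$.
\end{proof}

In particular, $W_s$ is finite, the probabilities $\pi_a^s$ add up to one, and
\begin{equation}\label{eq:Wbounds}
\frac1{\sum_{b\in s}\mu_b}\le W_s\le\frac1{\mu_a}+p_a\qquad\text{for all }a\in s.
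\end{equation}
For a vector $h=(h_s)$ of strategy flows at stop $i$, put
\[
r(h)=\max_{\emptyset\ne S\subseteq A_i}\frac{\sum_{s\subseteq S}h_s}{\sum_{a\in S}\bar v_a}.
\]
The next result is derived from Lemma \ref{lem:delay} in Appendix \ref{app:queue}. For $K_a=1$, the stability condition is that of \cite{Gardner,AKRW}.

\begin{proposition}\label{prop:queue}
Stop $i$ is stable if and only if $r(h)<1$. In that case $Q_i\ge r(h)/(1-r(h))$. The functions $W_s$ and $\pi_a^s$ are continuous on $\{h\ge0:r(h)<1\}$.
\end{proposition}

For later use, consider a stop with a single line, of finite capacity $K$, and a flow $\rho\bar v$ with $\rho<1$. Equations \eqref{eq:little}, \eqref{eq:budget} and \eqref{eq:Wbounds} give $Q\le\rho K+\rho Q$, that is,
\begin{equation}\label{eq:single}
Q\le\frac{\rho K}{1-\rho}.
\end{equation}

We describe the possibilities of a planner in terms of arc flows alone.

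\begin{definition}
A \emph{routing} is a family $q=(q^k)$, where $q^k$ is a unit flow from $o_k$ to $d_k$. Let $0<\rho<1$ and $\ell\ge1$. The routing has \emph{load at most $\rho$} if $\sum_kx_kq_a^k\le\rho\bar v_a$ for every line $a$. It is a \emph{$(\rho,\ell)$-routing} if, in addition, $\sum_{a\in\Lines}q_a^k\le\ell$ for every $k$. A \emph{$(\rho,\ell)$-assignment} is a feasible assignment for which $q_a^k=v_a^k/x_k$ is a $(\rho,\ell)$-routing.
\end{definition}

Single-line strategies already yield a first estimate. Give each stop any stable flow vector, and let $p_a$ and $\tau_i^k$ be the resulting delays and times. By \eqref{eq:bellman} and \eqref{eq:Wbounds}, the difference $\tau^k_{a^-}-\tau^k_{a^+}$ is at most $t_a+1/\mu_a+p_a$ on a usable line, and at most $t_a$ on a usable free arc. If $q$ has load at most $\rho$, then \eqref{eq:budget} gives
\begin{equation}\label{eq:charge}
\sum_kx_k\sum_{a\in\Lines}q_a^kp_a\le\rho\sum_iQ_i .
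\end{equation}
Summing the differences along $q$, we find
\begin{equation}\label{eq:simple}
\sum_kx_k\tau_{o_k}^k\le C(q)+\rho\sum_iQ_i,\qquad\text{where }C(q)=\sum_kx_k\Big(\sum_at_aq_a^k+\sum_{a\in\Lines}\frac{q_a^k}{\mu_a}\Big).
\end{equation}
This is enough to show that selfish passengers can use the whole capacity of the network.

\begin{theorem}\label{thm:existence}
Under FCFS boarding, the following statements are equivalent:
\begin{itemize}
\item[(a)] there is a routing of load at most $\rho$, for some $\rho<1$;
\item[(b)] there is a Wardrop equilibrium;
\item[(c)] there is a feasible assignment;
\item[(d)] there is a social optimum.
\end{itemize}
\end{theorem}

\begin{proof}
We first note that a bound on the total waiting and travel time bounds any solution of \eqref{eq:conservation}. The flows at the stops are bounded because of the lower bound in \eqref{eq:Wbounds}. The flow on the free arcs splits into paths and cycles. The paths start at origins or at heads of lines, so their flow is bounded, and every cycle takes positive time.

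Clearly (b) and (d) each imply (c). Assume (c). A bus finds the stop empty with positive probability, so $v_a<\bar v_a$ on every line, and (a) holds. Moreover, the feasible assignments with $SC\le c$ form a bounded set. They satisfy $r\le c/(1+c)$ at every stop, by Proposition \ref{prop:queue}. Hence this set is closed and $SC$ is continuous on it, which proves (d).

It remains to deduce (b) from (a). Let $q$ be the given routing and fix $0<\varepsilon<1$. For the flow vector $h_i=(h_s)$ of stop $i$, define
\[
\phi(h_i)=\max\Big\{\frac{r(h_i)}{1-\varepsilon},\ \varepsilon\sum_sh_s\Big\},\qquad \hat h_i=\frac{h_i}{\max\{1,\phi(h_i)\}}.
\]
The vector $\hat h_i$ depends continuously on $h_i$, and it lies in the compact set $\{\phi\le1\}$, on which the stop is stable. For any assignment $h$, evaluate $W_s$ and $\pi_a^s$ at the vectors $\hat h_i$ and solve \eqref{eq:bellman}. The solution $\tau$ is bounded uniformly in $h$, since one can follow a fixed path. Being unique, it is also continuous in $h$.

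Let $\mathcal B(h)$ be the set of assignments that satisfy \eqref{eq:conservation} with these boarding probabilities and use only minimising strategies. This set is convex. It is nonempty, because it contains the flows generated by optimal policies. The graph of $\mathcal B$ is closed. With these waiting times, each member of $\mathcal B(h)$ has total time $\sum_kx_k\tau_{o_k}^k$, so all the sets $\mathcal B(h)$ lie in one compact box. Kakutani's theorem provides $h\in\mathcal B(h)$.

Let $Q_i$ be the mean queue under $\hat h_i$. Since $\hat h_i\le h_i$,
\[
\sum_iQ_i=\sum_s\hat h_sW_s\le\sum_sh_sW_s\le\sum_kx_k\tau_{o_k}^k .
\]
Together with \eqref{eq:simple}, this gives $\sum_iQ_i\le c$, where $c=C(q)/(1-\rho)$ does not depend on $\varepsilon$. By Proposition \ref{prop:queue} and \eqref{eq:Wbounds}, we have $r(\hat h_i)\le c/(1+c)$, and the total flow of $\hat h_i$ is at most $c\sum_{a\in A_i}\mu_a$. If $\varepsilon$ was chosen small enough, then $\phi(\hat h_i)<1$ at every stop. As $\phi$ is positively homogeneous, this forces $\hat h_i=h_i$. Thus $h$ is a Wardrop equilibrium.
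\end{proof}

\section{Price of anarchy}\label{sec:poa}

The equilibrium need not be unique, so we define the price of anarchy $PoA$ as the supremum of $WSC/OSC$ over all equilibria, assuming $OSC>0$. Estimate \eqref{eq:simple} does not give a uniform bound for it, since $C(q)$ charges a full headway for every boarding. A planner who pools many lines waits much less. The appropriate benchmark is the \textit{free-flow cost}
\[
FC(q)=\sum_kx_k(R_k+U_k),\qquad R_k=\sum_at_aq_a^k,\qquad U_k=\sum_{i\text{ stop}}\ \max_{a\in A_i}\frac{q_a^k}{\mu_a}.
\]
This is the objective of \cite{SF}. For one stop and one destination, it is the social cost formula of \cite{ODL} with nominal frequencies in place of effective ones. If $q$ comes from a feasible assignment $h$, the upper bound in \eqref{eq:boarding} gives $v_a^k/\mu_a\le\sum_{s\in\mathcal S_i^k}h_s^kW_s$ for all $a\in A_i$. Hence
\begin{equation}\label{eq:FC}
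FC(q)\le SC(h).
\end{equation}

Now fix an equilibrium, with delays $p_a$, and a pair $k$. We omit the index $k$ and write $T=\tau_o$. The \textit{gain} of a usable arc is the time saved by entering it at once, truncated at $T$:
\[
z_a=\min\big\{T,\ (\tau_{a^-}-t_a-\tau_{a^+})_+\big\}.
\]
We put $z_a=0$ on the other arcs. By \eqref{eq:bellman}, free arcs have no gain. For the lines, we consider a passenger who accepts all those whose gain reaches a given threshold.

\begin{lemma}\label{lem:threshold}
For every stop $i$ and every $y>0$,
\[
\sum_{a\in A_i:\ z_a\ge y}\mu_az_a\Big(1-\frac{p_a}{y}\Big)_+\le1 .
\]
\end{lemma}

\begin{proof}
Let $s=\{a\in A_i:z_a\ge y\}$, which we may assume nonempty. By \eqref{eq:bellman},
\[
W_s\ge\sum_{a\in s}\pi_a^s(\tau_i-t_a-\tau_{a^+})\ge\sum_{a\in s}\pi_a^sz_a\ge y .
\]
Dividing by $W_s$ and using \eqref{eq:boarding}, we get
\[
1\ge\sum_{a\in s}z_a\frac{\pi_a^s}{W_s}\ge\sum_{a\in s}\mu_az_a\Big(1-\frac{p_a}{W_s}\Big)_+\ge\sum_{a\in s}\mu_az_a\Big(1-\frac{p_a}{y}\Big)_+ .\qedhere
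\]
\end{proof}

A threshold $y$ controls only the lines with $p_a<y\le z_a$. Our main result follows by averaging over the thresholds on a logarithmic scale.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$ and $\ell\ge1$, and let $q$ be a $(\rho,\ell)$-routing. Under FCFS boarding, every Wardrop equilibrium satisfies
\[
WSC\le\Gamma(\rho,\ell)\,FC(q),
\]
with $\Gamma$ given by \eqref{eq:Gamma}. Consequently, $WSC\le\Gamma(\rho,\ell)\,SC(h)$ for every $(\rho,\ell)$-assignment $h$. In particular, $PoA\le\Gamma(\rho,\ell)$ if some social optimum is a $(\rho,\ell)$-assignment.
\end{theorem}

\begin{proof}
Fix $\sigma\in(\rho,1)$ and a pair with $T>0$. The truncated times $\tilde\tau_i=\min\{\tau_i,T\}$ satisfy $\tilde\tau_{a^-}-\tilde\tau_{a^+}\le t_a+z_a$ on every usable arc. Summing along the unit flow $q$ gives
\begin{equation}\label{eq:telescope}
T\le R+\sum_{a\in\Lines}q_az_a .
\end{equation}
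Multiply the inequality of Lemma \ref{lem:threshold} by $\max_{a\in A_i}q_a/\mu_a$ and add over the stops. This yields
\[
\sum_{a\in\Lines:\ z_a\ge y}q_az_a\Big(1-\frac{p_a}y\Big)_+\le U\qquad\text{for all }y>0.
\]
Let $y_0=(\sigma-\rho)T/\ell<T$. Integrating against $dy/y$ over $[y_0,T]$, we obtain
\begin{equation}\label{eq:integrated}
\sum_{a\in\Lines}q_aI_a\le U\ln\frac{\ell}{\sigma-\rho},\qquad I_a=z_a\int_{y_0}^T\one\{y\le z_a\}\Big(1-\frac{p_a}y\Big)_+\frac{dy}y .
\end{equation}
We claim that, with $b_a=p_a+y_0$,
\begin{equation}\label{eq:tangent}
I_a\ge z_a\ln\frac1\sigma-\Big(\frac1\sigma-1\Big)b_a .
\end{equation}
If $z_a\le b_a$, the right side is not positive, because $\ln(1/\sigma)\le1/\sigma-1$. If $z_a>b_a$, then $[b_a,z_a]\subseteq[y_0,T]$ and
\[
I_a\ge z_a\int_{b_a}^{z_a}\Big(1-\frac{b_a}y\Big)\frac{dy}y=z_a\ln\frac{z_a}{b_a}-z_a+b_a .
\]
The inequality $\ln u\ge1-1/u$, with $u=\sigma z_a/b_a$, now proves \eqref{eq:tangent}.

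Combine \eqref{eq:telescope}, \eqref{eq:integrated} and \eqref{eq:tangent}. Since $y_0\sum_{a\in\Lines}q_a\le(\sigma-\rho)T$,
\[
T\ln\frac1\sigma\le R\ln\frac1\sigma+U\ln\frac\ell{\sigma-\rho}+\Big(\frac1\sigma-1\Big)\Big(\sum_{a\in\Lines}q_ap_a+(\sigma-\rho)T\Big).
\]
This also holds when $T=0$. We multiply by $x_k$ and add over the pairs. By \eqref{eq:wsc}, \eqref{eq:charge} and $\sum_iQ_i\le WSC$, the last terms add up to at most $(1/\sigma-1)\,\sigma\,WSC=(1-\sigma)WSC$. Therefore
\[
(\sigma-1-\ln\sigma)\,WSC\le\ln\frac1\sigma\sum_kx_kR_k+\ln\frac\ell{\sigma-\rho}\sum_kx_kU_k\le\ln\frac{\ell}{\sigma-\rho}\ FC(q).
\]
The factor on the left is positive, so the first assertion is proved. The others follow from \eqref{eq:FC}.
\end{proof}

To see the size of $\Gamma$, take $\sigma=\rho(2-\rho)$. The numerator in \eqref{eq:Gamma} becomes $\ln\ell+\ln(1/\rho)-\ln(1-\rho)$. The denominator, divided by $\ln(1/\rho)$, is continuous and positive, and tends to $1$ as $\rho\to0$. Hence $\Gamma(\rho,\ell)\to1$ as $\rho\to0$ with $\ell$ fixed. Also, for each $\rho_0<1$ there is a constant $c(\rho_0)$ such that
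\begin{equation}\label{eq:order}
\Gamma(\rho,\ell)\le c(\rho_0)\Big(1+\frac{\ln\ell}{\ln(1/\rho)}\Big)\qquad\text{for all }\rho\le\rho_0,\ \ell\ge1.
\end{equation}
The hypothesis on the load disappears if, following \cite{RT}, we give the planner more passengers to carry.

\begin{corollary}\label{cor:bicriteria}
Suppose that no simple path from an origin to its destination contains more than $\ell\ge1$ lines, and let $\gamma>1$ satisfy $\Gamma(1/\gamma,\ell)\le\gamma$. Under FCFS boarding, every equilibrium for the demand $x$ satisfies
\[
WSC(x)\le OSC(\gamma x).
\]
One can take $\gamma=6$ for $\ell\le4$, and $\gamma=O(\ln\ell/\ln\ln\ell)$ as $\ell\to\infty$.
\end{corollary}

\begin{proof}
Let $h$ be feasible for $\gamma x$. Take its routing and cancel the cycles in each $q^k$, which can only decrease the flows. For the demand $x$, the result is a $(1/\gamma,\ell)$-routing, with free-flow cost at most $SC(h)/\gamma$ by \eqref{eq:FC}. Theorem \ref{thm:main} gives $WSC(x)\le SC(h)$. The choice $\sigma=0.21$ shows that $\Gamma(1/6,4)<5.9$, and the last assertion follows from \eqref{eq:order}.
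\end{proof}

\begin{remark}\label{rem:hypotheses}
Theorem \ref{thm:main} needs some spare capacity, as a variant of Pigou's example shows. Let a unit demand choose at a junction between a walk of length $T>1$ and a line with $\mu=K=1$ and zero travel time. A flow $v$ on the line waits $1/(1-v)$, so at equilibrium $v=1-1/T$ and $WSC=T$. The assignment $v=\rho$ costs $\rho/(1-\rho)+(1-\rho)T$, and the ratio tends to $1/(1-\rho)$ as $T\to\infty$.

The same example explains why $K_a$ is fixed. At equilibrium, only a fraction $1/T$ of the places is left empty. If a later stop were offered just these places, a fixed demand with no other route could not be served for large $T$, although a planner could serve it by making the first group walk.
\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that Theorem \ref{thm:main} fails under mingling, and the second that its order cannot be improved. All travel times are zero unless stated otherwise. In both examples, some passengers have a good line of their own and still compete for other lines, for the following reason.

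\begin{lemma}\label{lem:all}
Consider a stable stop, under either boarding rule. Suppose that all the lines usable by a pair lead to its destination in zero time, and that one of them has unlimited capacity. Then accepting all these lines is the only optimal strategy of the pair.
\end{lemma}

\begin{proof}
Under mingling, let each bus rank all the waiting passengers at random and take the first ones who accept it. Under both rules, a new passenger then has no effect on the others before boarding. Hence the wait with strategy $s$ is $\min_{a\in s}V_a$, where the first time $V_a$ at which line $a$ would offer a place does not depend on $s$. The full set minimises this wait and gives it a finite mean. It is strictly better than any proper subset when the stop is empty and the next arrival is a bus of an omitted line. That event has positive probability.
\end{proof}

\subsection{Example with mingling}

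\begin{proposition}\label{prop:mingling}
Let $0<\rho<1$ and $n\ge1$. There is a network with one stop and $n+1$ lines which, under mingling, has a unique Wardrop equilibrium and a $(\rho,1)$-assignment $h$ with $WSC\ge(\rho^2n/9)\,SC(h)$.
\end{proposition}

\begin{proof}
Fix a finite $K$ and a large integer $z$, and put $b=2z/\rho$. The stop is the origin of all pairs. For $c=1,\dots,n$, line $c$ has rate $1$ and $K$ places, and leads to a destination $d_c$ with demand $\rho K$. Line $0$ has rate $n$ and unlimited capacity, and leads to a destination $d_0$ with demand $2nb$. A free arc joins each of $d_1,\dots,d_n$ to $d_0$.

Let $h$ send each pair along its own line. The queue lengths then do not depend on the boarding rule, and \eqref{eq:single} gives
\[
SC(h)\le\frac{4z}\rho+\frac{n\rho K}{1-\rho}.
\]

At equilibrium, pair $0$ accepts every line, by Lemma \ref{lem:all}, and the other pairs have no choice. Let $Z_c$ be the number of waiting passengers of pair $c$. For $c\ge1$, a bus of line $c$ removes on average $KZ_c/\max\{K,Z_c+Z_0\}$ of them. Since $Z_c^2/(Z_c+Z_0+K)\ge Z_c-Z_0-K$, the drift of $3KZ_0+\sum_{c\ge1}Z_c^2$ is at most
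\[
\text{constant}-KnZ_0-2K(1-\rho)\sum_{c\ge1}Z_c .
\]
By the Foster--Lyapunov criterion (\cite{MT}), the stop is stable. These strategies therefore form the unique equilibrium.

The variable $Z_0$ is at least the number of arrivals of pair $0$ since the last bus of any line. That number is geometric with mean $b$, so $\Prob(Z_0<z)\le z/b=\rho/2$. The balance between arrivals and departures of pair $c\ge1$ gives, with $0/0=0$,
\[
\rho\le\E\frac{Z_c}{Z_c+Z_0}\le\frac\rho2+\frac{\E Z_c}z .
\]
Thus $WSC\ge n\rho z/2$. The ratio of our two bounds tends to $\rho^2n/8$ as $z\to\infty$.
\end{proof}

Under FCFS boarding, the corresponding ratio in these same networks is at most $\Gamma(\rho,1)$ for all $n$.

\subsection{Example with many transfers}

\begin{theorem}\label{thm:lower}
Let $0<\rho\le1/2$ and $\ell\ge2$. There is an acyclic network in which no path from an origin to its destination contains more than $\ell$ lines, together with a $(\rho,\ell)$-assignment $h$, such that every Wardrop equilibrium under FCFS boarding satisfies
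\[
WSC\ge\frac{\ln(\ell/2)}{27\ln(241/\rho)}\,SC(h).
\]
\end{theorem}

Passengers will travel along a sequence of stops served by lines of $L$ levels. Lines of higher level go further and come less often, and each level contributes equally to the speed, much as in the small-world networks of \cite{Kleinberg}. Other passengers form a short queue for each rare line. This removes the chance of catching it while waiting for a frequent line, so that only a bounded number of levels help at a time. To make these other passengers cheap for the planner, we apply the same construction to them.

Fix a finite $K$. Let $M=\lceil240/\rho\rceil$, let $L$ be the largest integer with $2M^{L-1}\le\ell$, and set
\[
n=M^{L-1},\qquad\beta=\sum_{j=0}^{L-1}M^{-j}\in[1,2),\qquad m=4nLJ,
\]
where $J$ is a large integer, chosen in Step 2 below. Every pair has its own origin and destination. Both are junctions, no arc enters an origin, and no arc leaves a destination.

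\medskip\noindent\textit{Grids.} A grid with time unit $\theta$ has the stops $\{0,\dots,2n-1\}^m$. A \textit{track} is a set of $2n$ stops that differ in only one coordinate, which we call the position. There are $B=m(2n)^{m-1}$ tracks. Each is owned by one pair, of demand $\rho KL/\theta$, whose origin has free arcs to the positions $0,\dots,n-1$.

For each track, position $i$ and level $j=0,\dots,L-1$, a line of rate $M^{-j}/\theta$ with $K$ places leaves the stop at position $i$. It ends at a junction of its own. From there a free arc leads to position $i+M^j$ of the track, or to the owner's destination if $i+M^j\ge2n$. Thus every stop has $m$ lines of each level.

\medskip\noindent\textit{Blockers.} For each stop $\xi$ of the grid and each level $j\ge1$, let $\delta=M^{j-1}\theta$ and create $J$ new pairs, called the blockers of $(\xi,j)$. Each has time unit $\theta'=4\delta/n$ and demand $\rho KL/\theta'$. Its origin has a free arc to $\xi$. Its destination is reached from $\xi$ by a private line of rate $1/\delta$ and unlimited capacity. It is also reached by free arcs from the ends of the $m$ lines of level $j$ that leave $\xi$ (Figure \ref{fig:blocker}).

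\medskip\noindent\textit{Generations.} Generation $0$ consists of the owners of $B^L$ grids with time unit $1$. For $g=1,\dots,L$, generation $g$ consists of the blockers of the grids owned by generation $g-1$. If $g<L$, we divide these pairs into batches of $B$ with a common time unit, and each batch owns a new grid with that unit. The division is possible because, by induction, the number of grids of generation $g-1$ with any given unit is a multiple of $B^{L-g+1}$. A pair of generation $L$ with unit $\theta'$ receives, in place of a track, a free arc of time $n\theta'/3$ from its origin to its destination.

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=stealth,every node/.style={scale=0.85}]
\node[circle,draw] (o) at (0,0) {$o$};
\node[circle,draw] (x) at (3,0) {$\xi$};
\node[circle,draw] (d) at (9,0) {$d$};
\node[rectangle,draw] (t) at (4.5,-1.9) {own track in a new grid};
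\draw[->,dashed] (o) -- (x);
\draw[->] (x) to[bend left=22] node[above] {$m$ lines of level $j$} (d);
\draw[->] (x) to[bend right=10] node[above] {private line} (d);
\draw[->,dashed] (o) to[bend right=20] (t.west);
\draw[->,dashed] (t.east) to[bend right=20] (d);
\end{tikzpicture}
\caption{The routes of a blocker of $(\xi,j)$. Dashed arcs are free. The planner uses the track, whereas at equilibrium the blocker queues at $\xi$.}
\label{fig:blocker}
\end{figure}

\medskip
Coordinates never decrease and no path joins two grids. Hence the only lines of a grid that an owner can use are those of its track, and no route contains more than $2n\le\ell$ lines. Likewise, a blocker of $(\xi,j)$ can use at $\xi$ only its private line and the lines of level $j$. A grid has $(2n)^m(L-1)J\le B/2$ blockers. Thus, if generation $0$ has $P$ pairs, generation $g$ has at most $2^{-g}P$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
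\textit{Step 1: the assignment $h$.} Generation $L$ takes its direct free arcs. Every other pair follows its own track and accepts all $L$ levels at each stop. Different pairs then use disjoint sets of lines. For each pair, the $L$ lines at a stop act as a single line of rate $\beta/\theta$ with $K$ places. The length $X$ of a ride therefore has the law
\[
\Prob(X=M^j)=M^{-j}/\beta,\qquad\text{with }\E X=L/\beta\text{ and }X\le n .
\]
We let the passengers enter at position $i\in\{0,\dots,n-1\}$ with probability $\Prob(X>i)/\E X$. The probability $u_i$ of visiting position $i$ satisfies
\[
u_i=\frac{\Prob(X>i)}{\E X}+\sum_{e=1}^iu_{i-e}\Prob(X=e),
\]
and so $u_i=\beta/L$ for all $i$, by induction. The pair brings a flow $\rho K\beta/\theta$ to each stop, and each line of its track carries the fraction $\rho$ of its saturation flow. Thus $h$ is a $(\rho,\ell)$-assignment, and an equilibrium exists by Theorem \ref{thm:existence}.

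By \eqref{eq:single}, each of the $2n$ queues on a track has mean length at most $2\rho K$. A pair of generation $L$ costs $\rho KLn/3$. Consequently,
\begin{equation}\label{eq:cheap}
SC(h)\le2P\cdot4\rho Kn+2^{-L}P\cdot\rho KLn/3\le9P\rho Kn .
\end{equation}

\textit{Step 2: the effect of the blockers.} Fix an equilibrium. Call a grid \textit{blocked} if all its blockers send their whole demand to their stop $\xi$ and accept every usable line there. Consider a stop $\xi$ of a blocked grid and a level $j\ge1$.

Let $Z$ count the passengers of the blockers of $(\xi,j)$ who arrive during $[-\delta,0)$ and whose private line has no bus during $[-\delta,\delta]$. It is a sum of $J$ independent and identically distributed variables, each of mean $e^{-2}\rho KLn/4$. Let $Y$ be the number of buses of level $j$ at $\xi$ during $[-\delta,\delta]$. It is Poisson with mean $2m/M$. Thus
\[
\E Z=\frac{\rho Km}{16e^2}>\frac{\rho Km}{119},\qquad K\,\E Y\le\frac{\rho Km}{120}.
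\]
The laws of $Z$ and $Y$ do not depend on $\xi$, $j$ or $\theta$. By the law of large numbers, we can fix $J$ so that $\Prob(Z\ge KY)\ge1-1/(4n)$.

Until time $\delta$, the passengers counted by $Z$ can leave only on buses of level $j$. If $Z\ge KY$, each such bus in $[0,\delta]$ finds at least $K$ of them waiting. Hence a passenger who arrives at time $0$, with any strategy, boards a line of level $j$ by time $M^{j-1}\theta$ with probability at most $1/(4n)$.

\smallskip
\textit{Step 3: blocked tracks are slow.} Take a track of a blocked grid, one of its stops, and any strategy $s$ of its owner. Let $\omega$ be the wait, and let $X=M^j$ when the line boarded has level $j$. We claim that
\begin{equation}\label{eq:speed}
\theta\,\E X\le3W_s .
\end{equation}
Define the disjoint intervals $D_0=(0,\theta]$ and $D_j=(M^{j-1}\theta,M^j\theta]$ for $j\ge1$. We split $\theta\,\E X$ according to whether a boarding at level $j$ occurs after, during or before $D_j$.
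\begin{itemize}
\item After $D_j$ we have $\theta X<\omega$, so these boardings contribute at most $W_s$.
\item By the compensation formula, level $j$ is boarded during $D_j$ with probability at most $(M^j\theta)^{-1}\int_{D_j}\Prob(\omega\ge t)\,dt$. These boardings contribute at most $\sum_j\int_{D_j}\Prob(\omega\ge t)\,dt\le W_s$.
\item By Step 2, the boardings before $D_j$ contribute at most $\theta\sum_jM^j/(4n)\le\theta/2$. This is at most $W_s$, since $W_s\ge\theta/\beta$ by \eqref{eq:Wbounds}.
\end{itemize}
This proves \eqref{eq:speed}. Backward induction in \eqref{eq:bellman} now shows that the owner's least expected time from position $i$ is at least $\theta(2n-i)/3$. Every entry point has $i<n$, so a trip along the track takes expected time at least $n\theta/3$.

\smallskip
\textit{Step 4: all grids are blocked.} Consider a blocker whose track, or direct free arc, takes expected time at least $n\theta'/3=4\delta/3$. Its private line alone takes expected time $\delta$. At equilibrium, all its demand therefore goes to $\xi$, where it accepts every usable line by Lemma \ref{lem:all}.

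This applies to generation $L$, so the grids of generation $L-1$ are blocked. By Step 3 it then applies to generation $L-1$, and so on, until the grids of generation $0$ are blocked. The pairs of generation $0$ have no route other than their tracks. Hence, by Step 3 and \eqref{eq:wsc},
\begin{equation}\label{eq:expensive}
WSC\ge P\rho KLn/3 .
\end{equation}
Together with \eqref{eq:cheap}, this gives $WSC\ge(L/27)\,SC(h)$. Finally, $2M^L>\ell$ and $M\le241/\rho$ imply $L\ge\ln(\ell/2)/\ln(241/\rho)$.
\end{proof}

Since $OSC\le SC(h)$, Theorem \ref{thm:lower} is also a lower bound on the price of anarchy of these networks. We do not claim that their social optimum itself has load at most $\rho$. We can now identify the order of both bounds of Section \ref{sec:poa}.

\begin{corollary}\label{cor:tight}
Assume FCFS boarding.
\begin{itemize}
\item[(a)] Fix $\rho_0<1$. The supremum of $WSC/SC(h)$ over all networks, all equilibria and all $(\rho,\ell)$-assignments $h$ of positive cost is
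\[
\Theta\Big(1+\frac{\ln\ell}{\ln(1/\rho)}\Big),
\]
uniformly for $0<\rho\le\rho_0$ and $\ell\ge1$.
\item[(b)] Consider the factors $\gamma\ge1$ such that $WSC(x)\le OSC(\gamma x)$ for all equilibria of all networks whose simple origin--destination paths contain at most $\ell$ lines. Their infimum is $\Theta(\ln\ell/\ln\ln\ell)$ as $\ell\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem \ref{thm:main}, inequality \eqref{eq:order} and Corollary \ref{cor:bicriteria}. In (a), a single free arc shows that the supremum is at least $1$, and Theorem \ref{thm:lower} with load $\min\{\rho,1/2\}$ gives the rest.

For (b), build the network of Theorem \ref{thm:lower} with $\rho=1/(2\gamma)$. The assignment $\gamma h$ serves the demand $\gamma x$ with load $1/2$, and each of its queues has mean length at most $2\gamma\rho K$. As in \eqref{eq:cheap}, we get $OSC(\gamma x)\le9\gamma P\rho Kn$. In view of \eqref{eq:expensive}, we must have $L\le27\gamma$. Therefore $27\gamma\ln(482\gamma)\ge\ln(\ell/2)$, which gives the stated order.
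\end{proof}

\section{Conclusions}

We have bounded the inefficiency of selfish passengers in general networks with common lines, for Poisson arrivals and a fixed number of places per line and stop. Under FCFS boarding, an equilibrium exists for every demand that can be served at all. Its cost exceeds that of any plan by a factor that depends only on the load of the plan and, logarithmically, on its number of boardings. Under mingling no such guarantee holds, even with one stop and a lightly loaded plan. The order in which passengers board is therefore a tool for controlling the price of anarchy, and one that requires neither fares nor knowledge of the demand.

The constants in our bounds are not sharp, and the behaviour near saturation remains open. There the worst ratio is at least $1/(1-\rho)$ by Remark \ref{rem:hypotheses}, and at most $8(1-\rho)^{-2}\ln(2\ell/(1-\rho))$ by taking $\sigma=(1+\rho)/2$ in \eqref{eq:Gamma}. It would also be of interest to treat regular headways, and to account for the fact that transferring passengers reach a stop in groups.

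\appendix
\section{Properties of the queue at a stop}\label{app:queue}

\begin{proof}[Proof of Proposition \ref{prop:queue}]
\textit{Necessity and the lower bound.} Suppose that the stop is stable and $r=r(h)>0$, the case $r=0$ being trivial. Let $S$ attain the maximum that defines $r$. All its lines have finite capacity. Let $Z$ count the waiting passengers whose strategy is contained in $S$, and let $\lambda=r\sum_{a\in S}\bar v_a$ be their arrival rate. In the stationary regime, the process crosses from $\{Z\le z\}$ to $\{Z>z\}$ at the same rate as it crosses back. Hence
\[
\lambda\,\Prob(Z=z)\le\sum_{a\in S}\mu_a\Prob(z<Z\le z+K_a),\qquad z=0,1,\dots
\]
Multiply by $z+1$ and add. In the term of line $a$, each value of $Z$ appears at most $K_a$ times, each time with weight at most $Z$. This gives $r(\E Z+1)\le\E Z$. Since $\E Z\le Q_i<\infty$, we conclude that $r<1$ and $Q_i\ge r/(1-r)$.

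\smallskip
\textit{Monotonicity.} A waiting passenger remains after a bus of line $a$ exactly when he or she refuses it, or when at least $K_a$ earlier passengers who accept it are waiting. By induction over the buses, adding passengers to the input can only enlarge the set of those waiting at any time.

\smallskip
\textit{Sufficiency.} We use the construction of Loynes \cite{Loynes}. Suppose that $r(h)<\rho<1$, and define the arrival processes on the whole time axis. Let $\mathcal Q^T$ be the set of passengers waiting at time $0$ when the stop starts empty at time $-T$. Its mean size $Q^T$ is finite. Let $\omega_s^T$ be the wait of a passenger who joins it with strategy $s$. By monotonicity, $\mathcal Q^T$ and $\omega_s^T$ increase with $T$. A Poisson arrival at time $-u$ finds a system that has run for time $T-u$, and so
\[
Q^T=\sum_sh_s\int_0^T\Prob(\omega_s^{T-u}>u)\,du\le\sum_sh_s\,\E\omega_s^T .
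\]
By the max-flow min-cut theorem, we can write $h_s=\sum_{a\in s}u_{sa}$ with $u_{sa}\ge0$ and $\sum_su_{sa}\le\rho\bar v_a$. Apply Lemma \ref{lem:delay} to $\mathcal Q^T$. From \eqref{eq:Wbounds} and \eqref{eq:budget},
\[
Q^T\le\sum_s\sum_{a\in s}u_{sa}\Big(\frac1{\mu_a}+p_a\Big)\le\frac{\sum_sh_s}{\min_a\mu_a}+\rho\,Q^T .
\]
Thus $Q^T$ is bounded in $T$. Almost surely, the increasing sets $\mathcal Q^T$ are then equal to a fixed finite set for all large $T$. The law of the chain started empty therefore converges in total variation. Its limit is a stationary law with finite mean length.

\smallskip
\textit{Continuity.} Let $h^{(n)}\to h$ with $r(h)<1$. Choose $\bar h$ with $\bar h_s>h_s$ for all $s$ and $r(\bar h)<1$. Give independent uniform labels in $[0,1]$ to the passengers of the input $\bar h$. We obtain the input $h$ by keeping a passenger of strategy $s$ when the label is below $h_s/\bar h_s$, and likewise for $h^{(n)}$ when $n$ is large.

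By monotonicity, the stationary queue for $\bar h$ contains all the others. Almost surely it was empty at some time before $0$, and only finitely many passengers have arrived since then. For large $n$, the inputs $h^{(n)}$ and $h$ keep the same ones among them. A passenger who joins at time $0$ then has the same wait and boards the same line in both systems. These waits are bounded by the wait under $\bar h$, which is integrable by \eqref{eq:Wbounds}. Dominated convergence gives the continuity of $W_s$ and $\pi_a^s$.
\end{proof}

\end{document}
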